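# What Randomized Thresholds Identify: Incentive-Response Effects without Rank Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An announced cutoff decides who is treated and also changes how hard people work. Imai, Nishida, and Okamoto (2026) separate these channels by restricting how the cutoff alters individuals' ranks. We show that rank restrictions can be dropped when the cutoff is randomized over a continuum. In a standard model of effort and luck, each individual has her own nonparametric cost and outcome functions. The experiment identifies the unknown distribution of luck, the incentive-response effect of a marginal change in the cutoff at every score, and both channels under every monotone award rule, including rules never tried. For finite changes in the cutoff, the local effect is identified up to an error quadratic in the size of the response. This order cannot be improved in general, but identification is exact under random coefficients. Finally, offering one binary choice between two lotteries over cutoffs identifies the finite effect at the cutoff without functional-form restrictions.

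## 1 Introduction

Scholarships, bonuses, and licenses often go to those whose score reaches a cutoff. A regression discontinuity (RD) design measures what receiving the award does to people at the cutoff. It misses what pursuing the award does to them. Imai, Nishida, and Okamoto (2026), henceforth INO, call these the *treatment-assignment* and *incentive-response* effects. Their estimates for a scholarship experiment in Malawi suggest that the second can outweigh the first.

The incentive-response effect is hard to identify even when the cutoff is randomized. It concerns the people at a given score under one regime, and those people cannot be located in another regime's data. INO locate them by rank invariance, and they give bounds under weaker rank conditions.

Threshold incentives themselves work against rank invariance. People near the cutoff respond more than people far from it, some respond more than others, and luck mixes them together. Section 2 shows that matching ranks can then give the wrong sign, even when ranks are almost perfectly preserved.

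This paper asks what a randomized threshold identifies when ranks are unrestricted. We study designs such as the following.

**Example 1 (Personal targets).** At the start of the year, each student is told a randomly drawn target for the final examination. Students who reach their target win a scholarship. The researcher records the target, the score, and a later outcome.

Our main result, Proposition 1, shows that this experiment identifies three things in a model of effort and luck with infinite-dimensional heterogeneity:

1. the distribution of luck and its association with the outcome, without repeated measurements;
2. the incentive-response effect of marginally moving any cutoff, among individuals at any score;
3. the consequences of every monotone award rule, separated into the two channels.

The third item covers tiered awards, lotteries, and undisclosed cutoffs. One experiment therefore determines the best rule in this class for any objective built from mean outcomes and award costs.

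The argument uses a special feature of thresholds. A cutoff somewhat above a student and a cutoff somewhat below her can give her the same marginal reward for effort. The first spreads responsive students apart and the second packs them together. Comparing the two reveals how outcomes covary with responsiveness, which is the information needed to separate a causal effect from a change in composition.

We then turn to INO's own parameter, which compares two distinct regimes. Proposition 2 identifies it up to a second-order error, shows that this order is sharp, and gives exact identification under random coefficients. Proposition 3 identifies it at the cutoff in a far more general model, by letting participants choose between two lotteries over cutoffs.

Our assumptions are not weaker than INO's in every respect. We replace their rank conditions with optimizing behavior and a richer experiment. All results concern identification, and we do not study estimation.

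**Plan of the Article.** Section 2 gives a motivating example. Section 3 presents the model and the results for randomized thresholds. Section 4 adds the choice between lotteries, and Section 5 concludes. Proofs are in Appendix A.

**Related Literature.** The closest work is INO, from which we take the target parameters. Liao (2025) also lets the running variable respond to the policy. That analysis uses two periods, conditional parallel trends, and a translation-invariant response to the cutoff. Lu, Wang, and Xie (2024) study downstream outcomes under kink bunching and match populations by rank preservation. Dong and Lewbel (2015) study marginal changes in a cutoff under local policy invariance. We use none of these restrictions.

Our model of effort and luck is that of Lazear and Rosen (1981), with heterogeneous individuals. Okamoto and Ozaki (2025) use a related model in multi-cutoff RD designs. The representation of the RD population as a density-weighted population of types is due to Lee (2008). Eckles, Ignatiadis, Wager, and Wu (2020) extrapolate RD effects when the noise distribution is known, the noise is exogenous, and the latent score is fixed. Here the distribution is unknown, luck may predict the outcome, and the latent score responds to the cutoff.

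Our results also bear on identification with multidimensional heterogeneity. Hoderlein and Mammen (2007) identify local average derivatives of a scalar outcome. Kasy (2022) uses a continuity equation to show that conditional effects are generally not point identified for a vector of outcomes, such as a score and a later outcome. Hoderlein, Holzmann, and Meister (2017) establish non-identification in the triangular random coefficient model. We use the same continuity equation and show that moving a threshold supplies its missing term. Blomquist, Kumar, Liang, and Newey (2015) show that the distribution of a choice from a convex budget set depends only on the set's local features, a fact that has a counterpart in our argument. D'Haultfœuille and Février (2020) and Georgiadis and Powell (2022) use contract variation to learn about performance under other contracts. Our object is a separate outcome, conditional on performance.

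Finally, Section 4 is a selective trial in the sense of Chassang, Padró i Miquel, and Snowberg (2012), and its proof uses the envelope theorem of Milgrom and Segal (2002). What we add is a choice whose takers are distributed as the RD population.

## 2 Motivating Example

Let ability $A_i$ be uniform on $[-H,H]$. A student aims at a score $s$ at cost $(s-A_i)^2/(2\lambda)$ and obtains $s+\varepsilon_i$. Luck $\varepsilon_i$ is independent of ability and has a continuously differentiable density $g$ supported on $[-a,a]$. Assume $H\ge 2a$ and $\lambda\max|g'|<1$.

One arm pays an award worth 1 for a nonnegative score, and the other pays nothing. Without the award, the later outcome is $\gamma A_i+\beta(s-A_i)$. Thus $\beta$ is the return to effort and $\gamma$ is the return to ability.

In the award arm, the chosen target $S_i$ satisfies $A_i=S_i-\lambda g(-S_i)$, so its density is $\{1+\lambda g'(-s)\}/(2H)$. Among students who score zero, luck therefore has density $g(1+\lambda g')$. Write $I=\int g^2$ and $\mu=\mathbb E[\varepsilon_i]$. Since $\int e\,g(e)g'(e)\,de=-I/2$ and $\int g^2g'=0$,
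$$
\mathbb E[S_i-A_i\mid X_i=0]=\lambda I,\qquad \mathbb E[A_i\mid X_i=0]=-\mu-\lambda I/2 .
$$
The share of students below the cutoff is $(H-\mu-\lambda I)/(2H)$. In the control arm this rank corresponds to the score $-\lambda I$, where mean ability is $-\mu-\lambda I$. Hence
$$
\text{incentive-response effect at the cutoff}=\beta\lambda I,\qquad
\text{rank-matching estimand}=(\beta+\gamma/2)\lambda I .
$$

The two have opposite signs whenever $-\gamma/2<\beta<0$. Their ratio does not depend on $\lambda$, $g$, or $H$. Yet as $H$ grows, the rank correlation between the two potential scores tends to one. Highly persistent ranks therefore do not make the bias small relative to the effect.

## 3 Continuously Randomized Threshold Designs

### 3.1 Setup

An *award rule* is a nondecreasing function $p:\mathbb R\to[0,1]$. An individual with score $x$ is treated with probability $p(x)$, by an independent draw. The threshold $c$ is the rule $p(x)=\mathbf 1\{x\ge c\}$, and we then write $c$ in place of $p$. The threshold $\infty$ gives no award.

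Individual $i$ has a type $T_i=(k_i,y_i)$. It consists of a cost function $k_i(s)$, measured in units of her own value of the award, and an outcome function $y_i(s,d)$. Knowing her type and the rule, she chooses a target $S_i(p)$. Her score is $X_i(p)=S_i(p)+\varepsilon_i$. Her outcome with treatment status set to $d\in\{0,1\}$ is $Y_i(p,d)$. In INO's notation, $Y_i(c,d)$ is $Y_i(c,X_i(c),d)$.

**Assumption 3.1.** Luck $\varepsilon_i$ is independent of $T_i$. Its density $g$ is continuously differentiable on $\mathbb R$, and $\{g>0\}=(-a,a)$ for some finite $a$.

The researcher knows neither $g$ nor $a$. Centering the support at zero is a normalization, and $g$ need not be symmetric or unimodal. Luck is necessarily bounded if scores are bounded, as they are in INO.

Let $G$ be the distribution function of luck, $\bar b=\max g$, and $L=\max|g'|$. The probability of treatment at target $s$ is $w_p(s)=\mathbb E[p(s+\varepsilon_i)]$. Since $w_p'(s)=\int g(x-s)\,dp(x)$, every rule satisfies $0\le w_p'\le\bar b$ and $|w_p''|\le L$.

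**Assumption 3.2.**

(i) $S_i(p)$ maximizes $w_p(s)-k_i(s)$ over $s\in\mathbb R$. The cost $k_i$ is twice continuously differentiable, with $k_i''\ge1/\kappa$ for a constant $0<\kappa<1/L$.

(ii) $\mathbb E[Y_i(p,d)\mid T_i,\varepsilon_i]=y_i(S_i(p),d)+r_d(\varepsilon_i)$. The unknown functions $r_d$ are continuous, with $\mathbb E[r_d(\varepsilon_i)]=0$. Each $y_i(\cdot,d)$ is continuously differentiable. It and its derivative $y_i'(\cdot,d)$ are bounded in absolute value by a constant $K$ on $\{s:0\le k_i'(s)\le\bar b\}$.

Let $\sigma_i=(k_i')^{-1}$. Then $\sigma_i(b)$ is the target chosen at marginal reward $b$, and $0<\sigma_i'\le\kappa$. We call $\sigma_i'$ the individual's *responsiveness* and $A_i=\sigma_i(0)$ her ability. The objective is strictly concave, so $S_i(p)$ is the unique solution of $s=\sigma_i(w_p'(s))$.

**Assumption 3.3.** The announced threshold $C_i$ is independent of types, luck, and potential outcomes. Its support is a compact interval that contains $A_i+\varepsilon_i$ almost surely.

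We observe $C_i$, $X_i=X_i(C_i)$, and $Y_i=Y_i(C_i,\mathbf 1\{X_i\ge C_i\})$, with one observation per individual.

**Remark 1 (What is restricted).** Apart from smoothness and bounds, the joint distribution of $(k_i,y_i)$ is unrestricted. Response curves may cross, and returns to effort may have either sign and may depend on responsiveness. If effort has several dimensions, $k_i(s)$ is the least cost of reaching $s$, so teaching to the test is covered. So is an outcome term $\beta X_i=\beta S_i+\beta\varepsilon_i$.

There are three substantive restrictions. Luck has a common distribution, which individuals know, and enters outcomes additively. The rule does not alter $k_i$ or $y_i$. Stakes are modest ($\kappa L<1$), so nobody switches abruptly between competing and giving up. Section 4 relaxes the conditions on luck and stakes.

### 3.2 Target Parameters

Let $f(x\mid p)=\mathbb E[g(x-S_i(p))]$ be the density of the score. We condition on scores only where this density is positive, and we use the continuous versions given by Bayes' rule.

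The treatment-assignment effect is
$$
\tau_p(x)=\mathbb E[Y_i(p,1)-Y_i(p,0)\mid X_i(p)=x],
$$
and $\tau_c(c)$ is the RD estimand. For $l<h\le\infty$, INO's incentive-response effect is
$$
\begin{aligned}
\theta_{l,d}(x;h)&=\mathbb E[Y_i(l,d)-Y_i(h,d)\mid X_i(l)=x]\\
&=\frac{\mathbb E[\{y_i(S_i(l),d)-y_i(S_i(h),d)\}\,g(x-S_i(l))]}{f(x\mid l)} .
\end{aligned}\tag{3.1}
$$
Its marginal version is
$$
\vartheta_{c,d}(x)=\lim_{h\downarrow c}\frac{\theta_{c,d}(x;h)}{h-c}
=-\frac{\mathbb E[y_i'(S_i(c),d)\,S_i'(c)\,g(x-S_i(c))]}{f(x\mid c)} .\tag{3.2}
$$
Appendix A shows that $S_i(c)$ has a bounded continuous derivative, so the limit exists. At $x=c$, both parameters refer to the same population as the RD estimand.

### 3.3 Point Identification without Rank Invariance

We first explain the central step. Let $\varphi_i$ be one of the functions $1$, $y_i(\cdot,0)$, and $y_i(\cdot,1)$. Define four signed measures by their integrals against a test function $\chi$:
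$$
\begin{aligned}
M_p[\chi]&=\mathbb E[(\varphi_i\chi)(S_i(p))], &
P_b[\chi]&=\mathbb E[(\varphi_i\chi)(\sigma_i(b))],\\
Q_b[\chi]&=\mathbb E[\sigma_i'(b)\,(\varphi_i\chi)(\sigma_i(b))], &
R_b[\chi]&=\mathbb E[\sigma_i'(b)\,(\varphi_i'\chi)(\sigma_i(b))].
\end{aligned}
$$
When the choice of $\varphi_i$ matters, we use the superscript $*$ for $1$ and $d$ for $y_i(\cdot,d)$.

The measure $R_b$ records the causal effect of a stronger incentive at each target. The measure $Q_b$ records how outcome levels are carried along as people move. For continuously differentiable $\chi$, the chain rule gives the continuity equation
$$
\frac{d}{db}P_b[\chi]=R_b[\chi]+Q_b[\chi'] .\tag{3.3}
$$
An experiment that randomized a piece rate $b$ and observed targets would reveal $P_b$. It would leave two unknowns in (3.3).

A threshold reveals more. An individual ends up aiming a distance $u$ below the cutoff exactly when the cutoff is $c=u+\sigma_i(g(u))$. The derivative of this map is $1+\sigma_i'(g(u))g'(u)$. Changing variables individual by individual gives, for continuous $\chi$ and continuous, compactly supported $\zeta$,
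$$
\int M_c[\zeta(c-\cdot)\chi]\,dc=\int\zeta(u)\,\big\{P_{g(u)}[\chi]+g'(u)\,Q_{g(u)}[\chi]\big\}\,du .\tag{3.4}
$$
A density that rises from zero and returns to zero passes through each intermediate level at least twice, generically with slopes of opposite sign. Thus (3.4) gives two independent equations for $P_b$ and $Q_b$, and (3.3) then gives $R_b$.

This argument presumes that $g$ and $M_c$ are known. In fact targets are unobserved, luck contaminates outcomes, and each potential outcome is seen on only one side of the cutoff. The experiment resolves these problems too.

**Proposition 1.** *Under Assumptions 3.1–3.3, the distribution of $(C_i,X_i,Y_i)$ identifies:*

*(i) the density $g$, and the functions $r_0$ and $r_1$ on $(-a,a)$;*

*(ii) the marginal incentive-response effect $\vartheta_{c,d}(x)$, for every $c$, $d$, and $x$;*

*(iii) $f(x\mid p)$ and $\mathbb E[Y_i(p,d)\mid X_i(p)=x]$, for every award rule $p$ and every $d$ and $x$.*

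*In particular, it identifies $\tau_p(x)$, the mean realized outcome under $p$, and the average incentive-response effect $\mathbb E[Y_i(p,d)-Y_i(\tilde p,d)]$ between any two rules.*

Part (iii) is not a reweighting of the experimental arms. Under a tiered rule or an undisclosed cutoff, individuals generally face incentive schedules that occur in no arm.

The proposition also decomposes the effect of lowering a cutoff. Let $\tau_i=y_i(S_i,1)-y_i(S_i,0)+(r_1-r_0)(c-S_i)$, where $S_i=S_i(c)$. Differentiating the mean outcome gives
$$
-\frac{d}{dc}\mathbb E[Y_i\mid C_i=c]
=\underbrace{\mathbb E[\{1-S_i'(c)\}\,\tau_i\,g(c-S_i)]}_{\text{treatment assignment}}
+\underbrace{\int\vartheta_{c,\mathbf 1\{x\ge c\}}(x)f(x\mid c)\,dx}_{\text{incentive response}} .
$$
The left side and the last term are identified, so both channels are. By comparison, $\tau_c(c)f(c\mid c)=\mathbb E[\tau_i\,g(c-S_i)]$. Evaluating the change by the RD estimand therefore omits one channel and misweights the other.

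**Remark 2 (Mirror thresholds).** Suppose that $g$ is symmetric and that $P_b^d$ and $Q_b^d$ have densities jointly continuous in $(s,b)$. The change of variables in (3.4) shows that $M_c^d$ has a density $m_d(s,c)$. It also shows that $\{m_d(s,c)-m_d(s,2s-c)\}/2$ is the density of $\chi\mapsto\mathbb E[S_i'(c)\,y_i(S_i(c),d)\,\chi(S_i(c))]$. Differentiating $M_c^d[g(x-\cdot)]$ in $c$ yields
$$
\vartheta_{c,d}(x)f(x\mid c)=-\frac{\partial}{\partial c}\int m_d(s,c)g(x-s)\,ds-\frac12\int\{m_d(s,c)-m_d(s,2s-c)\}\,g'(x-s)\,ds .
$$
The second term corrects for composition. It compares the cutoff $c$ with its reflection in $s$.

**Remark 3 (Recovering luck).** The general proof recovers $g$ from extreme thresholds. Under symmetry there is a formula that uses all thresholds. With $F$ the distribution function of the score,
$$
F(x\mid\infty)-F(x\mid c)=\int\mathbb P[0<k_i'(s)<g(c-s)]\,g(x-s)\,ds .
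$$
Normalize the left side to a probability density for a pair $(X^\dagger,C^\dagger)$. The probability in the integrand is unchanged when $c$ is replaced by $2s-c$. Hence $2X^\dagger-C^\dagger$ is distributed as $C^\dagger+2\varepsilon$, with $\varepsilon$ an independent draw of luck. The characteristic function of $2\varepsilon$ is therefore a ratio of two identified characteristic functions.

### 3.4 Finite Changes in the Threshold

The parameter (3.1) follows the same individuals across two regimes. A natural approximation accumulates the identified marginal effects:
$$
\theta^\circ_{l,d}(x;h)=\frac{1}{f(x\mid l)}\int_l^h\vartheta_{c,d}(x)f(x\mid c)\,dc .
$$
The integrand is zero wherever $f(x\mid c)=0$.

**Proposition 2.** *Suppose that Assumptions 3.1–3.3 hold and that $l<h\le\infty$.*

*(i) The identified quantity $\theta^\circ$ satisfies*
$$
|\theta_{l,d}(x;h)-\theta^\circ_{l,d}(x;h)|\le\frac{KL\,\mathbb E[\{S_i(l)-S_i(h)\}^2]}{2f(x\mid l)}\le\frac{KL\bar b^2\kappa^2}{2f(x\mid l)} .
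$$

*(ii) Suppose in addition that $\sigma_i(b)=A_i+\lambda_iq(b)$ on $[0,\bar b]$, with $\lambda_i>0$ and an unknown common function $q$. Suppose also that $y_i(s,d)=\alpha_{id}+\beta_{id}(s-A_i)$. Then $\theta_{l,d}(x;h)$ is point identified for all $l$, $h$, $d$, and $x$, whatever the dependence among the random coefficients.*

*(iii) For every $g$ and $l$, there are positive constants $K$ and $c_0$ with the following property. For all small $\kappa$, two populations satisfy the assumptions with $f(l\mid l)\ge c_0$ and generate the same distribution of scores, treatments, and outcomes under every award rule. Yet $\theta_{l,0}(l;\infty)\ge c_0\kappa^2$ in one and $\theta_{l,0}(l;\infty)\le-c_0\kappa^2$ in the other.*

The effect itself is typically of order $\kappa$, and Section 2 shows that the error from rank matching can be of the same order. Part (i) reduces the error to order $\kappa^2$. Part (iii) shows that no assignment of award rules can do better uniformly. Part (ii) covers power cost functions with a common exponent and heterogeneous ability, scale, and returns. It includes the example of Section 2.

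## 4 Designs with a Choice of Threshold Lottery

Proposition 2(iii) applies to experiments that assign rules. It does not apply once participants can choose among them. The reason is that an individual's gain from a slightly lower cutoff is proportional to her density at the cutoff, which is also her weight in the RD population.

Fix finite thresholds $l<l'$. Draw $U_i$ uniformly on $[0,1]$, independently of everything else, and show it to the participant. She chooses one of two lotteries:

- **Lottery I:** threshold $l$ with probability $1/2$, and threshold $\infty$ otherwise.
- **Lottery II:** threshold $l'$ with probability $1/2$, a sure award (threshold $-\infty$) with probability $U_i/2$, and threshold $\infty$ otherwise.

The threshold $C_i$ is then drawn and announced before any effort is made. Let $W_i=1$ if she chooses Lottery I. We can now allow a much more general technology.

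**Assumption 4.1.** An individual of type $T_i$ chooses an action $z$ from an arbitrary set at cost $k_i(z)$. Given her type and action, her score has distribution function $F_i(\cdot\mid z)$, with a continuous density $f_i(\cdot\mid z)$ bounded uniformly in $(i,z)$. For each $c\in[-\infty,\infty]$, her action $z_i(c)$ maximizes $1-F_i(c\mid z)-k_i(z)$, and $f_i(c\mid z_i(c))$ is jointly measurable in $(T_i,c)$. She ranks lotteries by expected payoff. Making the choice does not alter her potential scores or outcomes, which are integrable.

This allows high stakes, abrupt giving up, and luck whose distribution depends on the individual and her action.

**Proposition 3.** *Under Assumption 4.1, every integrable function $Z_i$ of the type satisfies*
$$
\mathbb E[Z_iW_i]=\int_l^{l'}\mathbb E[Z_i\mid X_i(c)=c]\,f(c\mid c)\,dc .\tag{4.1}
$$
*Suppose that $f(l\mid l)>0$ and that the experiment contains randomly assigned choice arms for a sequence $l'\downarrow l$. Let $\bar y=\lim_{l'\downarrow l}\mathbb E[Y_i\mid W_i=1,C_i=\infty]$. Then $\theta_{l,0}(l;\infty)$ is point identified in each of the following cases.*

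*(a) Assumptions 3.1–3.3 hold in the rest of the experiment. Then*
$$
\theta_{l,0}(l;\infty)=M_l^0[g(l-\cdot)]/f(l\mid l)-\bar y .
$$

*(b) The experiment has an ordinary arm with threshold $l$, and $\mathbb E[Y_i(\infty,0)\mid T_i,X_i(l)]$ equals a function $Z_i$ of the type. Moreover, $c\mapsto f(c\mid c)$, $c\mapsto\mathbb E[Z_i\mid X_i(c)=c]$, and $x\mapsto\mathbb E[Y_i(l,0)\mid X_i(l)=x]$ are continuous at $l$. Then, with the limit taken in the ordinary arm,*
$$
\theta_{l,0}(l;\infty)=\lim_{x\uparrow l}\mathbb E[Y_i\mid X_i=x,C_i=l]-\bar y .
$$

By (4.1), the types who choose Lottery I are an exact sample from the RD populations at cutoffs between $l$ and $l'$. They are singled out before any score is realized. The formula in (b) is INO's formula with these individuals in place of the rank-matched controls. Its cross-regime condition says that examination luck does not predict the no-award outcome, given what the individual knows.

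**Remark 4.** Taking $Z_i=1$, or any baseline covariate included in the type, makes (4.1) testable whenever thresholds in $[l,l']$ are also randomized.

**Remark 5.** In the Malawi experiment (Berry, Kim, and Son, 2022), INO find lower scores under the scholarship than in the control arm over most of the distribution. Under Assumption 3.2, this requires that announcing a contest change costs relative to having no contest. Proposition 1 permits such a change, since it uses only arms with an announced contest, but it does not measure it. A no-contest regime can be added to both lotteries with equal probability. This leaves the choice, and hence (4.1), unchanged.

## 5 Conclusion

Randomizing a threshold varies both the marginal reward for effort and the slope of that reward. Under a standard model of effort, this variation separates causal effects from changes in composition without restricting ranks. It identifies the marginal incentive-response effect at every score and both channels under every monotone award rule. For finite changes, a second-order ambiguity remains. Random coefficients remove it, and a single binary choice removes it at the cutoff.

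Estimation is left open. Proposition 1 involves deconvolution, and in its general form it also relies on extreme thresholds, so we expect slow convergence without further structure. The formula in Proposition 3(b) involves only conditional means.

## Appendix A. Proofs

We use Titchmarsh's convolution theorem (Hörmander, 1990, Theorem 4.3.3). For nonzero compactly supported distributions, the convex hull of the support of their convolution is the sum of the convex hulls of their supports. For a compactly supported signed measure $\nu$, it gives:

- **(T1)** If $\nu*g=0$ on $(-\infty,c)$, then $\nu$ vanishes on $(-\infty,c+a)$.
- **(T2)** If $\nu*g=0$ on $(c,\infty)$, then $\nu$ vanishes on $(c-a,\infty)$.

### Proof of Proposition 1

**Step 0: Behavior under a threshold.** Define $\Gamma_i(u)=u+\sigma_i(g(u))$. Its derivative satisfies
$$
\Gamma_i'(u)=1+\sigma_i'(g(u))g'(u)\in[1-\kappa L,\,1+\kappa L],
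$$
so $\Gamma_i$ is a $C^1$ diffeomorphism of $\mathbb R$. The first-order condition $s=\sigma_i(g(c-s))$ is equivalent to $\Gamma_i(c-s)=c$. Hence, with $u=\Gamma_i^{-1}(c)$,
$$
S_i(c)=c-u=\sigma_i(g(u)),\qquad S_i'(c)=\frac{\sigma_i'(g(u))\,g'(u)}{\Gamma_i'(u)} .\tag{A.1}
$$
In particular, $|S_i'|\le\rho:=\kappa L/(1-\kappa L)$.

If $|c-A_i|\ge a$, then $A_i$ solves the first-order condition and $S_i(c)=A_i$. Otherwise $S_i(c)>A_i$, so $g(c-S_i(c))=k_i'(S_i(c))>0$. Thus exactly one of the following holds:
$$
S_i(c)=A_i\ \text{ and }\ |c-A_i|\ge a;\qquad\quad S_i(c)>A_i,\ \ |c-A_i|<a,\ \text{ and }\ |c-S_i(c)|<a.\tag{A.2}
$$

Let $[s_0,s_1]$ be the convex hull of the support of $A_i$. All the measures in Section 3.3 are supported in $[s_0,s_1+\kappa\bar b]$. Put $x_0=s_0-a$ and $x_1=s_1+a$. These are the endpoints of the support of $A_i+\varepsilon_i$, so $[x_0,x_1]$ lies in the support of $C_i$. For $c\ge x_1$, nobody responds and nobody is treated. For $c\le x_0$, nobody responds and everybody is treated.

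For continuous $\chi$, the moments $\mathbb E[\chi(X_i)\mid C_i=c]$ and $\mathbb E[Y_i\chi(X_i)\mid C_i=c]$ are continuous in $c$ by bounded convergence. They are therefore identified at every point of the support of $C_i$. They are constant beyond its endpoints, so they are identified for all real $c$. The score distribution at the largest threshold is that of $A_i+\varepsilon_i$, which identifies $x_0$ and $x_1$.

**Step 1: The density $g$.** Take $c=x_1-\delta$ with $0<\delta<2a$, and let $\Delta_i=S_i(c)-A_i$. Since $S_i(x_1)=A_i$, we have $0\le\Delta_i\le\rho\delta$. By (A.2), $\Delta_i>0$ exactly when $A_i>s_1-\delta$, an event of positive probability. Hence
$$
\mu_\delta:=\mathbb E[\Delta_i]=\mathbb E[X_i\mid C_i=c]-\mathbb E[X_i\mid C_i=x_1]
$$
is positive and identified. When $\Delta_i>0$, every point of $[A_i,S_i(c)]$ is within $(1+\rho)\delta$ of $s_1$. It follows that, for every $x$,
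$$
\frac{F(x\mid x_1)-F(x\mid c)}{\mu_\delta}=\frac1{\mu_\delta}\,\mathbb E\!\left[\int_{A_i}^{S_i(c)}g(x-s)\,ds\right]\longrightarrow g(x-s_1)\qquad(\delta\downarrow0).
$$
The limit is positive exactly on $(s_1-a,s_1+a)$. This identifies $s_1$, $a$, and $g$, and hence also $s_0=x_0+a$.

**Step 2: The functions $r_d$.** Keep $c=x_1-\delta$. Let $\chi$ be $C^1$ with compact support in $(-\infty,a)$. For small $\delta$, $\chi(X_i-s_1)$ vanishes for all treated individuals at both thresholds $c$ and $x_1$. Define
$$
H_i(s)=\int\{y_i(s,0)+r_0(e)\}\,\chi(s-s_1+e)\,g(e)\,de .
$$
Then the identified quantity
$$
J_\delta(\chi)=\frac{\mathbb E[Y_i\chi(X_i-s_1)\mid C_i=c]-\mathbb E[Y_i\chi(X_i-s_1)\mid C_i=x_1]}{\mu_\delta}
$$
equals $\mu_\delta^{-1}\mathbb E\big[\int_{A_i}^{S_i(c)}H_i'(s)\,ds\big]$. By uniform continuity of $\chi$ and $\chi'$, and the concentration near $s_1$ shown in Step 1,
$$
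J_\delta(\chi)=\alpha_\delta\int\chi g+\int(\beta_\delta+r_0)\chi'g+o(1),\tag{A.3}
$$
where
$$
\alpha_\delta=\frac1{\mu_\delta}\mathbb E\!\left[\int_{A_i}^{S_i(c)}y_i'(s,0)\,ds\right],\qquad
\beta_\delta=\frac1{\mu_\delta}\mathbb E\!\left[\int_{A_i}^{S_i(c)}y_i(s,0)\,ds\right].
$$
These two numbers lie in $[-K,K]$ and do not depend on $\chi$.

Consider a second structure, marked by tildes, that satisfies the assumptions and generates the same data. It has the same $g$, $s_1$, and $J_\delta$. Choose a sequence $\delta\downarrow0$ along which $\alpha_\delta-\tilde\alpha_\delta\to\alpha$ and $\beta_\delta-\tilde\beta_\delta\to\beta$. Subtract the two versions of (A.3) and use $\int\chi g=-\int\chi'G$. For all admissible $\chi$,
$$
\int\chi'\,\Psi=0,\qquad\text{where }\ \Psi=(\beta+r_0-\tilde r_0)\,g-\alpha G .
$$
The continuous function $\Psi$ is therefore constant on $(-\infty,a)$. It is zero to the left of $-a$ and tends to $-\alpha$ at $a$. Hence $\alpha=0$, and $r_0-\tilde r_0=-\beta$ on $(-a,a)$. Both functions have mean zero under $g$, so they coincide there.

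For $r_1$, take $c=x_0+\delta$ and compare it with $x_0$. Again $0\le\Delta_i\le\rho\delta$, and now $\Delta_i>0$ exactly when $A_i<s_0+\delta$. Use $\chi(X_i-s_0)$ with $\chi$ compactly supported in $(-a,\infty)$, so that only treated individuals contribute. The same calculation shows that $(\beta+r_1-\tilde r_1)g-\alpha G$ is constant on $(-a,\infty)$. This function equals $-\alpha$ to the right of $a$ and tends to zero at $-a$. Hence $\alpha=0$ and $r_1=\tilde r_1$ on $(-a,a)$. This proves (i).

**Step 3: The measures $M_c$.** For every rule $p$, Bayes' rule gives
$$
f(\cdot\mid p)=M_p^**g,\qquad
f(x\mid p)\,\mathbb E[Y_i(p,d)\mid X_i(p)=x]=(M_p^d*g)(x)+\big(M_p^**(r_dg)\big)(x).\tag{A.4}
$$
For a threshold $c$, the first equation identifies $M_c^*$, because convolution with $g$ is injective by (T1). The left side of the second equation is observed for $x<c$ when $d=0$, and for $x>c$ when $d=1$. Its last term is now known. By (T1) and (T2), $M_c^0$ is identified on $(-\infty,c+a)$ and $M_c^1$ is identified on $(c-a,\infty)$.

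Taking $c=x_1$ and $c=x_0$, respectively, identifies $M_{x_1}^0=P_0^0$ and $M_{x_0}^1=P_0^1$ completely, since both are supported in $[s_0,s_1]$. By (A.2), $M_c^d$ agrees with $P_0^d$ outside $(c-a,c+a)$. Hence $M_c^0$ and $M_c^1$ are identified on all of $\mathbb R$, for every $c$.

**Step 4: The measures $P_b$, $Q_b$, and $R_b$.** Fix one of the three choices of $\varphi_i$. For continuous $\chi$, the maps $b\mapsto P_b[\chi],Q_b[\chi],R_b[\chi]$ are continuous by bounded convergence.

For each individual, substitute $c=\Gamma_i(u)$ and use (A.1):
$$
\int\zeta(c-S_i(c))\,(\varphi_i\chi)(S_i(c))\,dc=\int\zeta(u)\,(\varphi_i\chi)(\sigma_i(g(u)))\,\{1+\sigma_i'(g(u))g'(u)\}\,du .
$$
The integrands are uniformly bounded and vanish outside a fixed compact set. Taking expectations and applying Fubini's theorem proves (3.4).

The left side of (3.4) is identified by Step 3, and the expression in braces is continuous in $u$. Since $\zeta$ and $\chi$ are arbitrary, the measure
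$$
N_u=P_{g(u)}+g'(u)\,Q_{g(u)}
$$
is identified for every $u$.

Let $b\in(0,\bar b)$ be a regular value of $g$. Let $u_-$ and $u_+$ be the smallest and largest solutions of $g(u)=b$. Then $g'(u_-)>0>g'(u_+)$, and
$$
Q_b=\frac{N_{u_-}-N_{u_+}}{g'(u_-)-g'(u_+)},\qquad P_b=N_{u_-}-g'(u_-)\,Q_b .
$$
Regular values are dense by Sard's theorem, so continuity identifies $P_b$ and $Q_b$ for all $b\in[0,\bar b]$.

Equation (3.3) holds for $C^1$ test functions, because the derivative inside the expectation is uniformly bounded. It identifies $R_b[\chi]$ for all such $\chi$, and hence the measure $R_b$.

**Step 5: Marginal effects.** Fix $x$ and $d$, and define the continuous function
$$
\Theta(c)=\mathbb E[y_i'(S_i(c),d)\,S_i'(c)\,g(x-S_i(c))].
$$
By (A.1), the substitution $c=\Gamma_i(u)$ turns $S_i'(c)\,dc$ into $\sigma_i'(g(u))g'(u)\,du$. Thus, for continuous, compactly supported $\zeta$,
$$
\int\zeta(c)\,\Theta(c)\,dc=\int g'(u)\,R^d_{g(u)}[\zeta(u+\cdot)\,g(x-\cdot)]\,du .
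$$
The right side is identified, so $\Theta$ is identified at every $c$. By (3.2), $\vartheta_{c,d}(x)=-\Theta(c)/f(x\mid c)$. This proves (ii).

**Step 6: Other award rules.** The function $k_i'-w_p'$ is strictly increasing and vanishes at $S_i(p)$. Hence $\sigma_i(b)<S_i(p)$ if and only if $b<w_p'(\sigma_i(b))$. Also, $S_i(p)\in[\sigma_i(0),\sigma_i(\bar b)]$. For $\chi\in C^1$, the substitution $s=\sigma_i(b)$ gives
$$
\begin{aligned}
M_p[\chi]-P_0[\chi]&=\mathbb E\!\left[\int_{A_i}^{S_i(p)}(\varphi_i\chi)'(s)\,ds\right]\\
&=\int_0^{\bar b}\Big\{R_b\big[\chi\,\mathbf 1\{w_p'>b\}\big]+Q_b\big[\chi'\,\mathbf 1\{w_p'>b\}\big]\Big\}\,db .
\end{aligned}
$$
The function $w_p'$ is known because $g$ is. Thus $M_p^*$, $M_p^0$, and $M_p^1$ are identified, and (A.4) proves (iii). The remaining claims follow by subtracting these conditional means and integrating them against $f(x\mid p)$, $p(x)f(x\mid p)$, or $\{1-p(x)\}f(x\mid p)$. ∎

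### Proof of Proposition 2

**Part (i).** We may replace $h=\infty$ by any finite threshold above both $l$ and $x_1$. By (3.1), (3.2), and Fubini's theorem,
$$
\begin{aligned}
\theta_{l,d}(x;h)f(x\mid l)&=\mathbb E\!\left[\int_{S_i(h)}^{S_i(l)}y_i'(s,d)\,g(x-S_i(l))\,ds\right],\\
\theta^\circ_{l,d}(x;h)f(x\mid l)&=\mathbb E\!\left[\int_{S_i(h)}^{S_i(l)}y_i'(s,d)\,g(x-s)\,ds\right].
\end{aligned}
$$
The integrands differ by at most $KL|S_i(l)-s|$, which gives the first inequality. Both targets lie in $[A_i,A_i+\kappa\bar b]$, which gives the second.

**Part (ii).** The function $q$ is $C^1$, with $q(0)=0$ and $q'>0$. Since $\lambda_iq'(0)\le\kappa$, the coefficient $\lambda_i$ is bounded, and we normalize $\mathbb E[\lambda_i]=1$. Then $q(b)=\mathbb E[\sigma_i(b)]-\mathbb E[\sigma_i(0)]$ is identified from $P_b^*$.

Define a compactly supported signed measure on $\mathbb R^2$ by $\pi_d(\cdot)=\mathbb E[\lambda_i\beta_{id}\mathbf 1\{(A_i,\lambda_i)\in\cdot\}]$. For $\chi_t(s)=\exp(ts)$,
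$$
\frac{R_b^d[\chi_t]}{q'(b)}=\int\exp\{tA+tq(b)\lambda\}\,\pi_d(dA,d\lambda).
$$
The left side is identified by Step 4. The set $\{(t,tq(b)):t>0,\ 0<b<\bar b\}$ is open and nonempty in $\mathbb R^2$. The Laplace transform of $\pi_d$ is real analytic, so it is identified everywhere. This identifies all moments of $\pi_d$, and hence $\pi_d$ itself.

The target $S_i(c)$ is the unique solution of $s=A_i+\lambda_iq(g(c-s))$. It and $B_i(c):=g(c-S_i(c))$ are therefore known functions of $(A_i,\lambda_i)$, with $B_i(\infty)=0$. By (3.1),
$$
\theta_{l,d}(x;h)f(x\mid l)=\mathbb E\big[\lambda_i\beta_{id}\,\{q(B_i(l))-q(B_i(h))\}\,g(x-S_i(l))\big].
$$
This is the integral of a known function against $\pi_d$.

**Part (iii).** Choose $u_0$, a neighborhood $\mathcal U$ of $u_0$, and positive constants $b_*$ and $\gamma$ such that $g\ge2b_*$ and $g'\le-\gamma$ on $\mathcal U$. Fix two $C^1$ functions on $\mathbb R$:

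- $\psi_1$ has compact support, vanishes on $[b_*,\infty)$, and satisfies $\psi_1(0)=1$;
- $\psi_2$ vanishes on $(-\infty,b_*]$ and satisfies $0<\psi_2'\le1/2$ on $(b_*,\infty)$.

Put $\lambda=2\kappa/3$ and $A=l-u_0$. For fair random signs $\eta_i$ and $\xi_i$ independent of luck, define
$$
\sigma_i(b)=A+\lambda\{b+\eta_i\psi_2(b)\},\qquad y_i(s,d)=\lambda\,\xi_i\,\psi_1\big((s-A)/\lambda\big),
$$
and let $Y_i(p,d)=y_i(S_i(p),d)$. We have $\lambda/2\le\sigma_i'\le\kappa$, so $k_i'=\sigma_i^{-1}$ defines an admissible cost for small $\kappa$. The bound $K$ can be chosen independently of $\kappa$. In the first population $\xi_i=-\eta_i$, and in the second $\xi_i=\eta_i$.

Take any rule $p$. Both cost types have marginal cost $(s-A)/\lambda$ for $s\le A+\lambda b_*$. There are two cases.

- If $w_p'(A+\lambda b_*)\le b_*$, everyone chooses the same target. The data then depend on the signs only through $\xi_i$.
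- Otherwise everyone chooses a target above $A+\lambda b_*$, and all outcomes are zero. The data then depend on the signs only through $\eta_i$.

Each sign is fair in both populations, so the populations are observationally equivalent under $p$.

Now take the threshold $l$. Let $S^\pm$ be the target when $\eta_i=\pm1$, and put $B^\pm=g(l-S^\pm)$. For small $\kappa$, the interval $[u_0-\kappa\bar b,u_0]$ lies in $\mathcal U$ and contains $l-S^\pm$. Hence $B^\pm\ge2b_*$, and $f(l\mid l)=(B^++B^-)/2\in[2b_*,\bar b]$. It follows that $Y_i(l,0)=0$, while $Y_i(\infty,0)=\lambda\xi_i$. By (3.1),
$$
\theta_{l,0}(l;\infty)=\pm\frac{\lambda\,(B^+-B^-)}{2f(l\mid l)},
$$
with the plus sign in the first population and the minus sign in the second.

By the mean value theorem, there is a $\gamma'\in[\gamma,L]$ such that
$$
B^+-B^-=\gamma'(S^+-S^-)=\gamma'\lambda\{B^+-B^-+\psi_2(B^+)+\psi_2(B^-)\}.
$$
Since $0<\gamma'\lambda<1$, we obtain $B^+-B^-\ge2\gamma\lambda\,\psi_2(2b_*)$. Therefore $|\theta_{l,0}(l;\infty)|\ge\gamma\,\psi_2(2b_*)\lambda^2/\bar b$, and the claim follows. ∎

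### Proof of Proposition 3

Let $V_i(c)=\max_z\{1-F_i(c\mid z)-k_i(z)\}$. This function is nonincreasing, and $V_i(-\infty)-V_i(\infty)=1$. It is Lipschitz on $\mathbb R$ because the densities are uniformly bounded.

For finite $c$, the function
$$
t\mapsto V_i(t)-\{1-F_i(t\mid z_i(c))-k_i(z_i(c))\}
$$
is nonnegative and vanishes at $t=c$. Hence $V_i'(c)=-f_i(c\mid z_i(c))$ wherever $V_i$ is differentiable, and
$$
V_i(l)-V_i(l')=\int_l^{l'}f_i(c\mid z_i(c))\,dc\in[0,1].
$$

The expected payoff of Lottery I exceeds that of Lottery II by $\{V_i(l)-V_i(l')-U_i\}/2$. Since $U_i$ is uniform and independent of the type,
$$
\mathbb E[W_i\mid T_i]=\int_l^{l'}f_i(c\mid z_i(c))\,dc .
$$
By Bayes' rule, $\mathbb E[Z_if_i(c\mid z_i(c))]=\mathbb E[Z_i\mid X_i(c)=c]\,f(c\mid c)$. Multiplying the previous display by $Z_i$ and taking expectations proves (4.1).

Now set $Z_i=\mathbb E[Y_i(\infty,0)\mid T_i]$. Individuals with $W_i=1$ receive the threshold $\infty$ by an independent coin toss. Therefore
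$$
\mathbb E[Y_i\mid W_i=1,C_i=\infty]=\frac{\mathbb E[Z_iW_i]}{\mathbb E[W_i]}
=\frac{\int_l^{l'}\mathbb E[Z_i\mid X_i(c)=c]\,f(c\mid c)\,dc}{\int_l^{l'}f(c\mid c)\,dc}.
$$
Both integrands are continuous at $l$. This is assumed in case (b), and in case (a) it follows from the continuity of $S_i(c)$. Letting $l'\downarrow l$ gives $\bar y=\mathbb E[Z_i\mid X_i(l)=l]$.

In case (a), $Z_i=y_i(A_i,0)$. Equation (3.1) then gives the stated formula, whose first term is identified by Step 3 of the proof of Proposition 1.

In case (b), iterated expectations give $\bar y=\mathbb E[Y_i(\infty,0)\mid X_i(l)=l]$. By continuity, the left limit in the ordinary arm equals $\mathbb E[Y_i(l,0)\mid X_i(l)=l]$. Subtracting gives $\theta_{l,0}(l;\infty)$. ∎
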